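\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb, amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\Beam}{Beam}
\DeclareMathOperator{\sgn}{sgn}

\title{Identical Springs and a Dehn Invariant for Michell Trusses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Abstract}
Every finite system of pointed forces in equilibrium is balanced by a truss, that is, by finitely many stretched and compressed springs. Yang \cite{Y} extended this to forces spread over $(k-1)$-simplices, using constantly stressed $k$-simplices called $k$-beams. In both results the stress coefficients are arbitrary real numbers. We ask whether they can be prescribed. In particular, can every spring carry a force of magnitude one?

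The answer resembles the solution of Hilbert's third problem. For $n\ge2$, forces $f_i$ at points $x_i\in\R^n$ are balanced by finitely many unit springs if and only if their net force, their net torque, and the K\"ahler differential
\[\Delta=\sum_i x_i\cdot df_i\ \in\ \Omega^1_{\R/\Q}\]
all vanish. Theorem \ref{thm:main} gives the exact criterion for any prescribed list of strengths. The obstruction occurs only for $k=1$: when $2\le k\le n$, beams with unit uniaxial stress balance every equilibrium system (Theorem \ref{thm:k}).

Maxwell \cite{Max} found in 1870 that the sum of force times length is the same for all trusses with a given load, and $\Delta$ is a companion to this sum. Michell \cite{M} posed the problem of least mass in 1904, and Bouchitt\'e, Gangbo, and Seppecher \cite{BGS} gave it a modern treatment. Milton \cite{Mil} studied which loads can be carried when the signs of the coefficients are prescribed. Trusses of stretched unit springs are geodesic nets, whose force and length identities are recorded in \cite{NP}. We know of no earlier criterion for prescribed magnitudes. The closest analogues are the Dehn--Sydler theorem, where Jessen \cite{J} used derivations of $\R$ to describe the possible Dehn invariants, and Maehara's theorem \cite{Mae} that the distances in rigid planar unit-distance graphs are the positive algebraic numbers.

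We then turn to the Plateau problem. Whenever identical springs can balance a load, sufficiently weak identical springs come arbitrarily close to Michell's least mass (Theorem \ref{thm:plateau}). Finally, almost every load on $N\ge n$ points requires exactly $nN-\binom{n+1}{2}$ different strengths, however many extra joints are used (Proposition \ref{prop:count}).

\section{Introduction}
Throughout, $n\ge2$. A system of pointed forces is a vector measure $\F=\sum_i f_i\delta_{x_i}$ with finitely many terms. It is in equilibrium if
\[\sum_i f_i=0,\qquad \sum_i x_i\wedge f_i=0.\]
Let $\mathcal E$ be the real vector space of equilibrium systems.

\subsection{Trusses and Their Strengths}
For a segment $e=[a,b]$ of length $\ell_e>0$, put
\[\Beam(e)=(\delta_b-\delta_a)\frac{b-a}{|b-a|}\in\mathcal E.\]
A \emph{truss} for $\F$ is a finite decomposition $\F=\sum_e\lambda_e\Beam(e)$ with $\lambda_e\neq0$. Each term is a \emph{spring} of \emph{strength} $|\lambda_e|$, and the \emph{mass} of the truss is $\sum_e|\lambda_e|\ell_e$. A \emph{unit truss} has all strengths equal to one.

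Segments may overlap or be repeated. We call a truss \emph{simple} if any two of its springs share at most one point. After subdividing at these points, a simple truss is an embedded graph with the same strengths.

For a unit vector $\tau$ and $t\ne0$,
\begin{equation}\label{slide}
\tau(\delta_{x+t\tau}-\delta_x)=\sgn(t)\Beam([x,x+t\tau]).
\end{equation}
So one unit spring slides a unit force along its line of action.

\subsection{Differentials of Real Numbers}
A \emph{derivation} is an additive map $D:\R\to\R$ with $D(st)=sDt+tDs$. Let $\Omega=\Omega^1_{\R/\Q}$ be the real vector space generated by symbols $dt$, $t\in\R$, subject to
\[d(s+t)=ds+dt,\qquad d(st)=s\,dt+t\,ds.\]
We use three standard facts; see \cite[Chapter 16]{E}.
\begin{itemize}
\item[(i)] The linear functionals on $\Omega$ are the maps $dt\mapsto Dt$, where $D$ is a derivation.
\item[(ii)] $dt_1,\dots,dt_r$ are linearly independent if and only if $t_1,\dots,t_r$ are algebraically independent over $\Q$. In particular, $dt=0$ if and only if $t$ is algebraic.
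\item[(iii)] There is an additive map $d:\Omega\to\bigwedge^2\Omega$ with $d(s\,dt)=ds\wedge dt$.
\end{itemize}
We apply $d$ and $D$ to vectors coordinatewise. The \emph{Maxwell number} and the \emph{Dehn invariant} of $\F$ are
\[W(\F)=\sum_i x_i\cdot f_i\in\R,\qquad \Delta(\F)=\sum_i x_i\cdot df_i\in\Omega.\]
The map $W$ is linear. The map $\Delta$ is additive and satisfies
\begin{equation}\label{scale}
\Delta(t\F)=t\Delta(\F)+W(\F)\,dt.
\end{equation}
Set
\[\mathcal U=\{\F\in\mathcal E:\Delta(\F)=0\},\qquad \mathcal K=\{\F\in\mathcal U:W(\F)=0\}.\]
By (\ref{scale}), $\mathcal U$ is a vector space over $\Q$ and $\mathcal K$ is a vector space over $\R$.

\subsection{One Dimensional Example: A Single Spring}
Let $\F=\lambda\Beam([a,b])$ and $b-a=\ell\tau$, where $\ell>0$ and $|\tau|=1$. Differentiating $\tau\cdot\tau=1$ gives $\tau\cdot d\tau=0$. Hence
\begin{equation}\label{single}
W(\F)=\ell\lambda,\qquad \Delta(\F)=\ell\tau\cdot d(\lambda\tau)=\ell\,d\lambda.
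\end{equation}
A spring of strength $1$, $1/2$, or $\sqrt[3]{2}$ therefore has Dehn invariant zero, while a spring of strength $\pi$ does not.

\subsection{Higher Dimensional Definitions}
Let $1\le k\le n$. A \emph{$k$-system} is a vector measure $\F=\sum_i f_i\,\Hd^{k-1}|_{s_i}$, with finitely many $(k-1)$-simplices $s_i$ and constant vectors $f_i$. It is in equilibrium if $\int d\F=0$ and $\int x\wedge d\F=0$.

Let $\sigma$ be a $k$-simplex with outward unit conormal $\nu$, and let $A$ be a symmetric matrix whose range is tangent to $\sigma$. This is a structurally stressed simplex in the sense of \cite{Y}. Its boundary forces form the \emph{$k$-beam}
\[\Beam(A,\sigma)=A\nu\,\Hd^{k-1}|_{\partial\sigma}.\]
By the divergence theorem, for every smooth vector field $u$,
\begin{equation}\label{weak}
\int u\cdot d\Beam(A,\sigma)=\int_\sigma A:\nabla u\,d\Hd^k.
\end{equation}
In particular $k$-beams are in equilibrium. A $k$-beam is a \emph{unit $k$-beam} if $A=\pm v\otimes v$ with $|v|=1$. Unit $1$-beams are unit springs.

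\subsection{Invariance Theorem}
The first identity below is Maxwell's.

\begin{theorem}\label{thm:inv}
Every truss $\F=\sum_e\lambda_e\Beam(e)$ satisfies
\[\sum_e\ell_e\lambda_e=W(\F),\qquad \sum_e\ell_e\,d\lambda_e=\Delta(\F).\]
In particular, if $\F$ has a unit truss, then $\F\in\mathcal U$.
\end{theorem}

\begin{proof}
Add (\ref{single}) over the springs.
\end{proof}

\section{The Converse to the Invariance Theorem}
We show that $\Delta$ is the only obstruction for pointed forces, and then that distributed forces have none.

\subsection{Balancing Pointed Forces}
Consider the tensor product of abelian groups $\R^n\otimes_\Z\R^n$. We write its generators as $x\boxtimes f$ to distinguish them from matrices, and we put
\[\Theta(\F)=\sum_i x_i\boxtimes f_i.\]
A geometric construction will handle the systems with $\Theta=0$. A functional equation will then reduce the general case to this one.

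\subsubsection{Rhombi}
In the next two lemmas $\Pi\subset\R^n$ is a two-dimensional subspace, and $\rho$ is a rotation of $\Pi$ by $60^\circ$.

\begin{lemma}\label{lem:units}
Let $Z$ be a finite set. Every $f\in\Pi$ is a sum of unit vectors $\tau_j\in\Pi$ such that the vectors $\rho^i\tau_j$, $0\le i\le5$, are all distinct and lie outside $Z$.
\end{lemma}

\begin{proof}
For $f=0$ take the empty sum. Otherwise split $f$ into short pieces and treat them in turn, enlarging $Z$ each time. So we may assume $0<|f|<1$.

For every unit $\tau_1\in\Pi$ we have $0<|f-\tau_1|<2$. Hence $f=\tau_1+\tau_2+\tau_3$ for exactly two ordered pairs of unit vectors $\tau_2,\tau_3\in\Pi$. Thus there are infinitely many triples, and prescribing any one member leaves finitely many.

A relation such as $\tau_2=\rho^i\tau_1$ also leaves finitely many. Indeed, it gives $f-\tau_3=(1+\rho^i)\tau_1$. Since $f\ne\tau_3$, the map $1+\rho^i$ is a nonzero similarity, so $\tau_3$ determines the triple. Moreover $\tau_3$ lies on two fixed circles with the distinct centers $0$ and $f$. All but finitely many triples are therefore suitable.
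\end{proof}

\begin{lemma}\label{lem:rhombus}
Let $c\in\R^n$, and let $a,\tau\in\Pi$ be linearly independent with $|\tau|=1$. Then $\tau(\delta_{c+a}-2\delta_c+\delta_{c-a})$ has a simple unit truss whose springs are parallel to $\tau$, $\rho\tau$, or $\rho^2\tau$.
\end{lemma}

\begin{proof}
Let $h\ne0$ be the component of $a$ orthogonal to $\tau$, and let $r=|h|/\sqrt3$. The rhombus with vertices $c\pm h$ and $c\pm r\tau$ has sides of length $2r$, parallel to $\rho\tau$ and $\rho^2\tau$. Adding the two forces at each vertex gives
\begin{multline*}
\sum_\pm\Beam([c\pm h,c-r\tau])-\sum_\pm\Beam([c\pm h,c+r\tau])\\
=\tau(\delta_{c+h}+\delta_{c-h}-\delta_{c+r\tau}-\delta_{c-r\tau}).
\end{multline*}
Use (\ref{slide}) to slide the forces at $c\pm h$ to $c\pm a$, and those at $c\pm r\tau$ to $c$. This adds at most four springs parallel to $\tau$, and no two springs overlap.
\end{proof}

\begin{proposition}\label{prop:theta}
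If $\sum_if_i=0$ and $\Theta(\F)=0$, then $\F$ has a simple unit truss. Its springs can be chosen to avoid any given finite set of directions.
\end{proposition}

\begin{proof}
Let $\mathcal N$ be the group generated by the second differences
\[f(\delta_{c+a}-2\delta_c+\delta_{c-a}),\qquad f,c,a\in\R^n.\]
Subtracting the two with $c=(x+y)/2$ and $a=(x\pm y)/2$ shows that
\[f(\delta_{x+y}-\delta_x-\delta_y+\delta_0)\in\mathcal N.\]
So $(x,f)\mapsto f(\delta_x-\delta_0)$ is biadditive modulo $\mathcal N$, and it factors through $\R^n\otimes_\Z\R^n$. Since $\F=\sum_if_i(\delta_{x_i}-\delta_0)$ and $\Theta(\F)=0$, we get $\F\in\mathcal N$.

Write $\F$ as a finite sum of second differences with $a\ne0$, and treat them in turn. Choose a plane $\Pi$ containing $a$ and $f$. Decompose $f$ by Lemma \ref{lem:units}, where $Z$ contains $a/|a|$, the forbidden directions, and all directions already used. Then apply Lemma \ref{lem:rhombus} to each $\tau_j$. Springs from different applications of that lemma are never parallel, so the resulting truss is simple.
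\end{proof}

\subsubsection{Additive Maps Tangent to the Sphere}
The next lemma is due to Boros and Erdei \cite{BE}, who answered a question of Benz. We include a proof. Its second half is the classical solution of Halperin's equation; see \cite{Ku}.

\begin{lemma}\label{lem:benz}
Let $\alpha:\R\to\R$ be additive, with $y\alpha(x)=x\alpha(y)$ whenever $x^2+y^2=1$. Then $\alpha(x)=\alpha(1)x$.
\end{lemma}

\begin{proof}
We may assume $\alpha(1)=0$. Additive maps are $\Q$-linear, so the hypothesis holds on every circle of rational radius about the origin. Given $t\ne0$, put $x=t+1/t$ and $y=t-1/t$. For a large integer $m$ there is $w>0$ with
\[x^2+w^2=(m+1/m)^2,\qquad\text{and then}\qquad y^2+w^2=(m-1/m)^2.\]
With $c=\alpha(w)/w$ we get $\alpha(x)=cx$ and $\alpha(y)=cy$. Thus $\alpha(t)=ct$ and $\alpha(1/t)=c/t$, so $\alpha(1/t)=\alpha(t)/t^2$.

Applying this rule to $1/t-1/(t+1)=1/(t^2+t)$ gives $\alpha(t^2)=2t\alpha(t)$, which also holds for $t=0,-1$. By polarization $\alpha$ is a derivation. But then $\alpha(1/t)=-\alpha(t)/t^2$, so $\alpha=0$.
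\end{proof}

For maps of the form $g(x,y)=(\alpha(x),\alpha(y))$, the following lemma is also in \cite{BE}.

\begin{lemma}\label{lem:tangent}
Let $g:\R^n\to\R^n$ be additive, with $\tau\cdot g(\tau)=0$ for all unit vectors $\tau$. Then $g(f)=Sf+Df$ for a real skew-symmetric matrix $S$ and a derivation $D$.
\end{lemma}

\begin{proof}
First let $n=2$ and identify $\R^2$ with $\mathbb C$. The unit circle generates $\mathbb C$ as an additive group. Put $q(z)=\frac12(g(z)+ig(iz))$ and $p=g-q$. For $\zeta\in\Q(i)$ we have $p(\zeta z)=\zeta p(z)$ and $q(\zeta z)=\bar\zeta q(z)$. If $|\zeta|=|z|=1$, the hypothesis at $\zeta z$ reads
\[\operatorname{Re}(\bar zp(z))+\operatorname{Re}(\bar\zeta^2\bar zq(z))=0.\]
Taking $\zeta=1$, $i$, and $(3+4i)/5$ gives $q(z)=0$. Hence $q=0$ everywhere and $g(iz)=ig(z)$. We may therefore write
\[g(\ee^{i\theta})=i\ee^{i\theta}h(\theta),\]
where $h$ is real-valued and has period $\pi/2$.

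Fix $\theta$ and consider the additive function $\alpha(x)=\operatorname{Im}(\ee^{-i\theta}g(2x\ee^{i\theta}))$ on $\R$. From $2\cos\varphi\,\ee^{i\theta}=\ee^{i(\theta+\varphi)}+\ee^{i(\theta-\varphi)}$ we get
\[\alpha(\cos\varphi)=\cos\varphi\,[h(\theta+\varphi)+h(\theta-\varphi)].\]
Replacing $\varphi$ by $\varphi-\pi/2$ gives
\[\alpha(\sin\varphi)=\sin\varphi\,[h(\theta+\varphi)+h(\theta-\varphi)].\]
By Lemma \ref{lem:benz}, the bracket equals $\alpha(1)=2h(\theta)$. As $\theta$ and $\varphi$ are arbitrary,
\[h(s)+h(t)=2h\Big(\frac{s+t}2\Big)=h(s+t)+h(0),\]
so $h-h(0)$ is additive.

It follows that $D(z)=g(z)-ih(0)z$ satisfies $D(zw)=zDw+wDz$ and $D\bar z=\overline{Dz}$ on the unit circle. By additivity these identities hold on $\mathbb C$. Also $D(iz)=iDz$. So $D$ is a derivation of $\R$ acting on both coordinates, and the case $n=2$ is proved.

For general $n$, write $g(f)_j=\sum_lg_{jl}(f_l)$ in coordinates, with additive maps $g_{jl}:\R\to\R$. The planar case applies to each $2\times2$ principal block. It shows that all $g_{jj}$ equal one derivation, and that $g_{jl}=-g_{lj}$ is linear for $j\ne l$.
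\end{proof}

\subsubsection{Prescribed Strengths}

\begin{proposition}\label{prop:unit}
Every $\F\in\mathcal U$ has a simple unit truss. Its springs can be chosen not to overlap any of finitely many given segments.
\end{proposition}

\begin{proof}
Make $\R^n\otimes_\Z\R^n$ a real vector space by letting scalars act on the first factor. Its linear functionals are the maps $x\boxtimes f\mapsto x\cdot g(f)$ with $g$ additive. Suppose such a functional vanishes on $\tau\boxtimes\tau$ for every unit $\tau$. By Lemma \ref{lem:tangent}, its value on $\Theta(\F)$ is
\[\sum_ix_i\cdot Sf_i+\sum_ix_i\cdot Df_i.\]
The first sum is zero because the torque vanishes, and the second because $\Delta(\F)=0$. Consequently $\Theta(\F)$ is a finite sum $\sum_j(t_j\tau_j)\boxtimes\tau_j$, with $t_j\neq0$ and $|\tau_j|=1$.

Put $\G=\sum_j\tau_j(\delta_{y_j+t_j\tau_j}-\delta_{y_j})$. By (\ref{slide}) this is a sum of unit springs. Choose the points $y_j$ so that these springs are disjoint from each other and from the given segments. Since $\Theta(\F-\G)=0$, Proposition \ref{prop:theta} gives a simple unit truss for $\F-\G$ that avoids the directions of all these segments. Add it to the springs of $\G$.
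\end{proof}

\begin{theorem}\label{thm:main}
Let $\F\in\mathcal E$, let $r\ge1$, and let $\lambda_1,\dots,\lambda_r>0$. The following are equivalent.
\begin{itemize}
\item[(i)] $\F$ has a truss all of whose strengths belong to $\{\lambda_1,\dots,\lambda_r\}$.
\item[(ii)] $\F$ has a simple truss with this property.
\item[(iii)] There are real numbers $L_1,\dots,L_r$ with
\[W(\F)=\sum_jL_j\lambda_j,\qquad\Delta(\F)=\sum_jL_j\,d\lambda_j.\]
\end{itemize}
In particular, $\F$ has a unit truss if and only if $\Delta(\F)=0$.
\end{theorem}

\begin{proof}
Clearly (ii) implies (i), and (i) implies (iii) by Theorem \ref{thm:inv}. Assume (iii). For the indices with $L_j\ne0$, choose disjoint segments $e_j$ of length $|L_j|$, and put $\G=\sum_j\sgn(L_j)\lambda_j\Beam(e_j)$. Then $\F-\G\in\mathcal K$ by (\ref{single}). Since $\mathcal K$ is a real vector space, $(\F-\G)/\lambda_1\in\mathcal K\subset\mathcal U$. By Proposition \ref{prop:unit}, $\F-\G$ has a simple truss of strength $\lambda_1$ that overlaps no $e_j$. This proves (ii).
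\end{proof}

\begin{corollary}
If the force vectors of an equilibrium system have algebraic coordinates, then it has a unit truss, whatever its points of application. The pair of opposite forces $t\Beam([a,b])$ has a unit truss if and only if $t$ is algebraic.
\end{corollary}

\subsection{Balancing Distributed Forces}

\subsubsection{Arbitrary Stresses}
For $n\ge k+1$ the next lemma is \cite[Theorem 3.1]{Y}. We give a different proof, which also covers $n=k$.

\begin{lemma}\label{lem:real}
For $1\le k\le n$, every $k$-system in equilibrium is a finite sum of $k$-beams.
\end{lemma}

\begin{proof}
Let $\Phi$ be a linear functional on $k$-systems that vanishes on all $k$-beams. It suffices to show that $\Phi$ vanishes on equilibrium systems. For a simplex $s=[x_1,\dots,x_k]$ define $u(x_1,\dots,x_k)\in\R^n$ by
\[\Phi(f\,\Hd^{k-1}|_s)=\Hd^{k-1}(s)\,f\cdot u(x_1,\dots,x_k).\]
The function $u$ is symmetric in its arguments.

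Fix affinely independent $x'=(x_2,\dots,x_k)$, and call $y,z$ \emph{adjacent} if $[y,z,x']$ is a nondegenerate $k$-simplex. The stress $(y-z)\otimes(y-z)$ on this simplex loads only the faces $[y,x']$ and $[z,x']$. Their total forces are opposite, nonzero, and parallel to $y-z$. Hence
\begin{equation}\label{rigid}
(u(y,x')-u(z,x'))\cdot(y-z)=0\quad\text{for adjacent }y,z.
\end{equation}
Every $y$ for which $u(y,x')$ is defined is adjacent to an open dense set of points. Choose an affine basis of $\R^n$ whose points are pairwise adjacent, and let $R$ be the affine map agreeing with $u(\cdot,x')$ on it. By (\ref{rigid}), the linear part of $R$ is skew-symmetric. Again by (\ref{rigid}), the equality $u(\cdot,x')=R$ passes from an affine basis to any point adjacent to all its members. So it holds on an open dense set, and then wherever $u(\cdot,x')$ is defined.

Thus $u$ is affine in each variable, and hence is locally a polynomial. The affinely independent $k$-tuples form a connected open set because $k\le n$. So $u$ is a single polynomial. For $i\ne j$, the expression
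\[w\cdot(a\cdot\nabla_{x_i})(b\cdot\nabla_{x_j})u\]
does not depend on $x_i,x_j$. It is skew in $(w,a)$ and in $(w,b)$, hence in $(a,b)$. By the symmetry of $u$ it is also symmetric in $(a,b)$, so it vanishes. Therefore $u=c+S(x_1+\dots+x_k)/k$ with $S$ skew-symmetric. This means $\Phi(\F)=\int(c+Sx)\cdot d\F$, which is zero in equilibrium.
\end{proof}

\subsubsection{Unit Stresses in the Plane}

\begin{lemma}\label{lem:plane}
In $\R^2$, every $2$-system in equilibrium is a finite sum of unit $2$-beams.
\end{lemma}

\begin{proof}
Let $\langle\F\rangle$ denote the class of $\F$ in the abelian group of $2$-systems modulo sums of unit $2$-beams. Let $\mathcal A$ be the additive group generated by the matrices $v\otimes v$ with $|v|=1$. It contains $I$. It also contains all traceless symmetric matrices, since the differences $v\otimes v-w\otimes w$ give all those with eigenvalues in $[-1,1]$.

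Step 1. Let $J$ be the rotation by $90^\circ$. For $A\in\mathcal A$ put $E(A;a,a)=0$ and
\[E(A;a,b)=\Big\langle AJ\frac{b-a}{|b-a|}\,\Hd^1|_{[a,b]}\Big\rangle,\qquad U(A,x)=E(A;0,x).\]
These are additive in $A$, and $E(A;0,a)+E(A;a,b)+E(A;b,0)=0$. Indeed, the three measures add up to $\pm\Beam(A,[0,a,b])$, or cancel if the points are collinear. Thus
\[E(A;a,b)=U(A,b)-U(A,a).\]
In particular $U(v\otimes v,\cdot)$ is constant on lines parallel to $v$.

Let $\phi=U(I,\cdot)$. For orthonormal $v,w$ we have $I=v\otimes v+w\otimes w$, and so
\[\phi(sv+tw)=U(v\otimes v,tw)+U(w\otimes w,sv).\]
Setting $s=0$ or $t=0$ identifies the two terms on the right. We obtain
\begin{equation}\label{orth}
U(v\otimes v,x)=\phi((w\otimes w)x),\qquad \phi(x+y)=\phi(x)+\phi(y)\ \text{ if }x\perp y.
\end{equation}

Step 2. We follow the standard argument for orthogonally additive maps \cite{R}. Let $\chi(x)=\phi(x)-\phi(-x)$ and $\psi(x)=\phi(x)+\phi(-x)$. If $|x|=|y|$, then
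\[\psi(x)=\psi\Big(\frac{x+y}2\Big)+\psi\Big(\frac{x-y}2\Big)=\psi(y).\]
So $\psi(x)=\chi_0(|x|^2)$, and by (\ref{orth}) the function $\chi_0$ extends to an additive map on $\R$. For $s,t\ge0$ the vectors $sv+\sqrt{st}\,w$ and $tv-\sqrt{st}\,w$ are orthogonal, which gives $\chi((s+t)v)=\chi(sv)+\chi(tv)$. Being odd, $\chi$ is additive on each coordinate axis, and hence on $\R^2$. We have shown that $2\phi(x)=\chi(x)+\chi_0(|x|^2)$ with $\chi$ and $\chi_0$ additive.

Step 3. Put $\hat A=J^TAJ$, so that $\widehat{v\otimes v}=w\otimes w$. By (\ref{orth}),
\[2U(A,x)=\chi(\hat Ax)+\chi_0(x\cdot\hat Ax)\]
for $A=v\otimes v$, and therefore for every $A\in\mathcal A$. Now let $f\,\Hd^1|_{[a,b]}$ have total force $p=|b-a|f$. Choose a traceless symmetric $A$ with $AJ(b-a)=p$. Then
\[2\big\langle f\,\Hd^1|_{[a,b]}\big\rangle=2E(A;a,b)=\chi(J^Tp)+\chi_0\big((a+b)\cdot J^Tp\big).\]
The argument of $\chi_0$ is twice the torque. Adding over the segments of an equilibrium system $\F$ gives $2\langle\F\rangle=0$. Applying this to $\F/2$ gives $\langle\F\rangle=0$.
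\end{proof}

\subsubsection{Cones}
To raise the dimension we take cones with stress parallel to the base, as in \cite[Section 3.1.3]{Y}.

\begin{theorem}\label{thm:k}
Let $2\le k\le n$. Every $k$-system in equilibrium is a finite sum of unit $k$-beams, which may overlap.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:real} it suffices to show that $\Beam(A,\sigma)$ is a sum of unit $k$-beams in the affine plane of $\sigma$. For $k=2$ this follows from Lemma \ref{lem:plane}. Let $k\ge3$ and argue by induction.

The matrix $A$ is a linear combination of the matrices $(a-b)\otimes(a-b)$, where $[a,b]$ runs over the edges of $\sigma$. So we may assume that $A$ is tangent to a facet $s$, and that $\sigma$ is the cone $p*s$ from the opposite vertex $p$. By induction,
\begin{equation}\label{base}
\Beam(A,s)=\sum_j\Beam(A_j,s_j),\qquad A_j=\pm v_j\otimes v_j,\quad |v_j|=1,
\end{equation}
with all $s_j$ in the plane of $s$. Let $h$ be the distance from $p$ to this plane. For a smooth field $u$ put $u_t(y)=u(p+t(y-p))$. Then
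\[\int_{p*s}A:\nabla u\,d\Hd^k=h\int_0^1t^{k-2}\int_sA:\nabla u_t\,d\Hd^{k-1}\,dt,\]
and the same formula holds for each $(A_j,s_j)$. Test (\ref{base}) against $u_t$ and use (\ref{weak}). This gives $\Beam(A,\sigma)=\sum_j\Beam(A_j,p*s_j)$.
\end{proof}

\section{The Plateau Problem}
We return to pointed forces. Let $\M(\F)$ be the infimum of the masses of all trusses for $\F$. Let $\M_\varepsilon(\F)$ be the infimum over trusses whose springs all have strength $\varepsilon>0$. Here springs may overlap, and each is counted in the mass. The function $\M_1$ is even and subadditive, and
\[\M(\F)\le\M_\varepsilon(\F)=\varepsilon\M_1(\F/\varepsilon).\]
By Theorem \ref{thm:main}, $\M_\varepsilon(\F)$ is finite if and only if
\[\varepsilon\Delta(\F)=W(\F)\,d\varepsilon.\]
We then call $\varepsilon$ \emph{admissible} for $\F$. Positive algebraic multiples of an admissible strength are admissible.

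Rounding the coefficients of a truss to multiples of $\varepsilon$ leaves a small residual load. The construction of Section 3 gives no bound on the mass needed to balance it, so a further argument is required.

\subsection{Large Multiples of a Load}

\begin{lemma}\label{lem:baire}
For each $\K\in\mathcal K$ there is a constant $C$ such that, for all $|t|\le1$, the system $t\K$ has a unit truss of mass at most $C$ inside the ball $\{|x|\le C\}$.
\end{lemma}

\begin{proof}
Let $S_m$ be the set of $t\in\R$ such that $t\K$ is a sum of at most $m$ unit springs of length at least $1/m$ in the ball $\{|x|\le m\}$. This set is closed, since along a subsequence the number and signs of the springs are fixed and their endpoints converge. Every $t\K$ lies in $\mathcal U$, so the sets $S_m$ cover $\R$ by Proposition \ref{prop:unit}. By Baire's theorem some $S_m$ contains an interval. Every $t\in[-1,1]$ is a sum of a bounded number of differences of points of that interval. Add and subtract the corresponding trusses.
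\end{proof}

The next statement is an analogue of Federer's comparison of integral and real least mass for large multiples \cite{F}.

\begin{proposition}\label{prop:stable}
If $\F\in\mathcal U$, then $\M_1(m\F)/m\to\M(\F)$ as the integer $m\to\infty$.
\end{proposition}

\begin{proof}
By subadditivity $\|\G\|=\lim_m\M_1(m\G)/m$ exists for $\G\in\mathcal U$. It is a seminorm on this $\Q$-vector space, and $\M\le\|\cdot\|\le\M_1$. The Hahn--Banach theorem holds for real-valued maps on $\Q$-vector spaces, with the usual proof. It gives an additive $u:\mathcal U\to\R$ with $|u|\le\|\cdot\|$ and $u(\F)=\|\F\|$. In particular
\begin{equation}\label{ubound}
|u(\Beam(e))|\le\ell_e.
\end{equation}
We will show that $u$ extends to an $\R$-linear functional on $\mathcal E$. Then every truss $\F=\sum_e\lambda_e\Beam(e)$ satisfies
\[\|\F\|=\sum_e\lambda_eu(\Beam(e))\le\sum_e|\lambda_e|\ell_e,\]
which proves the proposition.

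For $\K\in\mathcal K$, the additive function $t\mapsto u(t\K)$ is bounded on $[-1,1]$ by Lemma \ref{lem:baire}, so it is linear. Hence $u|_{\mathcal K}$ extends to an $\R$-linear functional $u_0$ on $\mathcal E$. The map $W:\mathcal U\to\R$ is onto and has kernel $\mathcal K$. So
\[u=u_0+\alpha\circ W\quad\text{on }\mathcal U\]
for an additive $\alpha:\R\to\R$. Adding a multiple of $W$ to $u_0$, we may assume $\alpha(1)=0$.

We claim that $\alpha$ is a derivation. A rectangle with sides of lengths $x,y$ and diagonals of length $z$ satisfies
\[\sum_{\text{sides}}\ell_e\Beam(e)=\sum_{\text{diagonals}}\ell_e\Beam(e).\]
Apply $u_0$, and use $u_0(\Beam(e))=u(\Beam(e))-\alpha(\ell_e)$ together with (\ref{ubound}). The result is
\[|x\alpha(x)+y\alpha(y)-z\alpha(z)|\le2z^2.\]
For $(x,y,z)=(1-t^2,2t,1+t^2)$ with $0<t<1$, this gives
\[|\alpha(t^2)-2t\alpha(t)|\le4.\]
Such a bound is known to force $\alpha$ to be a derivation (see \cite{G}), for the following reason. The symmetric biadditive map $B(s,t)=\alpha(st)-s\alpha(t)-t\alpha(s)$ is bounded near the origin by polarization. It is therefore bilinear, and $B(s,t)=stB(1,1)=0$.

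Finally, if $\G=\sum_if_i\delta_{x_i}\in\mathcal U$, then $\sum_ix_i\cdot\alpha(f_i)=0$, because $\Delta(\G)=0$. The Leibniz rule gives
\[u(\G)=u_0(\G)+\sum_i\alpha(x_i)\cdot f_i.\]
The right side is an $\R$-linear functional on $\mathcal E$, as required.
\end{proof}

\subsection{Rounding a Truss}

\begin{theorem}\label{thm:plateau}
For any segments $e_1,\dots,e_m$ there is a constant $C$ with the following property. If $\F=\sum_j\lambda_j\Beam(e_j)$ and $\varepsilon$ is admissible for $\F$, then
\[\M_\varepsilon(\F)\le\sum_j|\lambda_j|\ell_{e_j}+C\varepsilon.\]
Consequently, if $\F\in\mathcal E$ has an admissible strength, then $\M_\varepsilon(\F)\to\M(\F)$ as $\varepsilon\to0$ through admissible values.
\end{theorem}

\begin{proof}
By scaling we may take $\varepsilon=1$, so that $\F\in\mathcal U$. Write $R(\mu)=\sum_j\mu_j\Beam(e_j)$ and $L=\sum_j\ell_{e_j}$. Round each $\lambda_j$ toward zero to an integer. The rounded part is a unit truss of mass at most $\sum_j|\lambda_j|\ell_{e_j}$. The remainder is $R(\mu)\in\mathcal U$ with $\mu\in[-1,1]^m$. We must bound $\M_1(R(\mu))$ independently of $\mu$.

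Let $H$ move each point of application from $x$ to $x/2$ without changing the force. Then $\M_1(H\G)=\frac12\M_1(\G)$, and by (\ref{single}),
\[\K_j=\Beam(e_j)-2H\Beam(e_j)\in\mathcal K.\]
Put $\mu^0=\mu$ and $\mu^{i+1}=2\mu^i-p^i$, where $p^i\in\{0,\pm1\}^m$ is chosen so that $\mu^{i+1}\in[-1,1]^m$. Then
\begin{equation}\label{halve}
R(\mu^i)-HR(\mu^{i+1})=\sum_j\mu^i_j\K_j+HR(p^i).
\end{equation}
By Lemma \ref{lem:baire}, the right side has a unit truss of mass at most $C_0$ in a fixed ball. Both $C_0$ and the ball depend only on the segments. Iterating (\ref{halve}) gives
\[\M_1(R(\mu))\le2C_0+2^{-i}\M_1(R(\mu^i)).\]
The vector $\mu^i-2^i\mu$ has integer entries of size at most $2^i$. Hence the last term is at most $2^{-i}\M_1(2^iR(\mu))+L$. By Proposition \ref{prop:stable}, this tends to $\M(R(\mu))+L\le2L$. So $C=2C_0+2L$ works.

For the last assertion, apply the estimate to a truss whose mass is close to $\M(\F)$.
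\end{proof}

\noindent\textbf{Remark.} Identity (\ref{halve}) does not require $\Delta=0$, and $H^iR(\mu^i)\to0$ as distributions. Applying $H^i$ to (\ref{halve}) and summing over $i$ shows that \emph{every} $\F\in\mathcal E$ is a distributional sum of countably many unit springs. They have finite total length and accumulate at no point other than the origin. As with dissections of polyhedra, the invariant obstructs only finite constructions.

\section{A Proposition on the Number of Strengths}
When identical springs do not suffice, one may ask how many different strengths are needed. A statically determinate framework on $N$ points has $nN-\binom{n+1}2$ bars. For a generic load, extra joints and springs cannot lower the number of strengths below this count.

\begin{proposition}\label{prop:count}
Let $N\ge n$ and $q=nN-\binom{n+1}2$. For almost every $(x_1,\dots,x_N)\in\R^{nN}$ and almost every equilibrium system $\F$ on these points, the least number of distinct strengths in a truss for $\F$ is exactly $q$.
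\end{proposition}

\begin{proof}
Restrict to the open set of full measure where every set of at most $n+1$ of the points is affinely independent. The equilibrium systems on these points form the annihilator of the fields $c+Sx$ with $S$ skew-symmetric. Such a field is determined by its values on an affine hyperplane. So the space of equilibrium systems has dimension $q$.

Take the $q$ segments $[x_j,x_i]$ with $j<i$ and $j\le n$. Their beams are linearly independent. Indeed, the segments at $x_N$ have independent directions, so their coefficients in any relation vanish, and we continue with $x_{N-1}$ and so on. Thus every equilibrium system is uniquely $\F=\sum_e\mu_e\Beam(e)$, and $q$ strengths suffice.

The gradient of $\ell_e$ with respect to $(x_1,\dots,x_N)$ is the list of forces of $\Beam(e)$. So the map sending the points to the $q$ lengths is a submersion, and preimages of null sets are null. Therefore the lengths are algebraically independent for almost every choice of points. Fix such a choice. For almost every $\mu\in\R^q$, all $2q$ numbers $\ell_e,\mu_e$ are then algebraically independent. By Theorem \ref{thm:inv},
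\[\omega=d\Delta(\F)=\sum_ed\ell_e\wedge d\mu_e.\]
The $2q$ differentials here are linearly independent, so the exterior power $\omega^q$ is nonzero.

Now suppose that any truss for $\F$ uses only the strengths $\lambda_1,\dots,\lambda_r$. By Theorem \ref{thm:inv}, $\Delta(\F)=\sum_jL_j\,d\lambda_j$ for some real $L_j$. Then $\omega=\sum_{j=1}^rdL_j\wedge d\lambda_j$, so $\omega^{r+1}=0$. Hence $r\ge q$.
\end{proof}

\section{Conclusion}
The Maxwell number and the Dehn invariant decide exactly which lists of strengths can balance a system of pointed forces. When identical springs are possible, they approach the Michell optimum. For beams of dimension at least two, equilibrium is the only condition.

Our constructions use both stretched and compressed springs, and they give no bound on the number of springs. If all the unit springs are stretched, as in a geodesic net, then every derivation $D$ also satisfies
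\[\sum_iDx_i\cdot Df_i=\sum_eD(\ell_e\tau_e)\cdot D\tau_e=\sum_e\ell_e|D\tau_e|^2\ge0,\]
where $\tau_e$ is a unit vector along $e$. We do not know a complete list of conditions in that case. We also leave open the case of $k$-beams with unit isotropic stress, as in soap films, for $k\ge2$.

\section{Bibliography}
\begin{thebibliography}{20}

\bibitem{BE}
Z. Boros and P. Erdei, {\it A conditional equation for additive functions}, Aequationes Math. 70 (2005), 309--313.

\bibitem{BGS}
G. Bouchitt\'e, W. Gangbo, and P. Seppecher, {\it Michell trusses and lines of principal action}, Math. Models Methods Appl. Sci. 18 (2008), 1571--1603.

\bibitem{E}
D. Eisenbud, {\it Commutative Algebra with a View Toward Algebraic Geometry}, Springer, 1995.

\bibitem{F}
H. Federer, {\it Real flat chains, cochains and variational problems}, Indiana Univ. Math. J. 24 (1974), 351--407.

\bibitem{G}
E. Gselmann, {\it Characterization of derivations through their actions on certain elementary functions}, arXiv:1307.4277.

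\bibitem{J}
B. Jessen, {\it The algebra of polyhedra and the Dehn--Sydler theorem}, Math. Scand. 22 (1968), 241--256.

\bibitem{Ku}
S. Kurepa, {\it The Cauchy functional equation and scalar product in vector spaces}, Glasnik Mat.-Fiz. Astronom. 19 (1964), 23--36.

\bibitem{Mae}
H. Maehara, {\it Distances in a rigid unit-distance graph in the plane}, Discrete Appl. Math. 31 (1991), 193--200.

\bibitem{Max}
J. C. Maxwell, {\it On reciprocal figures, frames, and diagrams of forces}, Trans. Roy. Soc. Edinburgh 26 (1870), 1--40.

\bibitem{M}
A. G. M. Michell, {\it The limits of economy of material in frame-structures}, Phil. Mag. 8 (1904), 589--597.

\bibitem{Mil}
G. W. Milton, {\it The set of forces that ideal trusses, or wire webs, under tension can support}, arXiv:1705.00381.

\bibitem{NP}
A. Nabutovsky and F. Parsch, {\it Geodesic nets: some examples and open problems}, arXiv:1904.00483.

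\bibitem{R}
J. R\"atz, {\it On orthogonally additive mappings}, Aequationes Math. 28 (1985), 35--49.

\bibitem{Y}
C. Yang, {\it The Plateau Problem of Michell Trusses and Orthogonality in Springs}, arXiv:2501.17214.

\end{thebibliography}
\end{document}
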